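\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reed}{\mathcal{R}_\Delta}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{Unconditional Lower Bounds for\\Width-Based Automated Theorem Proving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In width-based automated theorem proving, one decides whether a graph-theoretic statement holds on all graphs of treewidth or pathwidth at most $k$. The known general procedures take time at least doubly exponential in $k$. We show, without any complexity assumption, that this cost is unavoidable already for coloring statements.

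Fix $r\ge3$ and $0<\varepsilon<1$. A statement of the form ``every graph with no subgraph in the finite set $\F$ is $r$-colorable'' can be tested at treewidth $k$ in time $2^{O(r^k)}$ by dynamic programming. We prove that for every sound deterministic procedure there is a true statement of this form that the procedure cannot confirm in $2^{(r-\varepsilon)^k}$ steps for any sufficiently large $k$.

We then keep the premise of Reed's conjecture for triangle-free graphs and vary the conclusion. Fix $\Delta\ge3$. Given a graph $H$ and $k$ in unary, it is 2-EXPTIME-complete to decide whether all triangle-free graphs of maximum degree at most $\Delta$ and treewidth at most $k$ have a homomorphism to $H$. For pathwidth the problem is EXPSPACE-complete. Even when $H$ has size polynomial in $k$, such a statement can fail at treewidth $k$ while all its counterexamples have size triply exponential in $k$.
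\end{abstract}

\section{Introduction}

Width-based automated theorem proving attacks a graph-theoretic conjecture one width at a time. Given the conjecture and an integer $k$, the task is to decide whether it holds on all graphs of treewidth (or pathwidth) at most $k$, and to exhibit a counterexample if it does not. De Oliveira Oliveira and Vadiee~\cite{OV} showed how to do this by combining dynamic programming algorithms, called DP-cores, for the properties that occur in the conjecture. For many well-known conjectures their procedure takes time doubly exponential in a polynomial of $k$.

De Oliveira Oliveira and Urmian~\cite{OU,TW} implemented this procedure and added two search reductions, state canonization and early pruning. Their case study is Reed's conjecture for triangle-free graphs, which asserts that $\lceil(\Delta+3)/2\rceil$ colors suffice when the maximum degree is at most $\Delta$. The reductions save several orders of magnitude, and the verification reaches pathwidth $5$ and treewidth $3$. The worst-case bound, however, remains doubly exponential.

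This leaves open a question that determines the reach of the method. One exponential is the usual price of dynamic programming on a single graph. The second arises because the search ranges over \emph{sets} of partial solutions. Could better canonization, better pruning, or an entirely different algorithm remove it?

\subsection{Our Results}

We answer this question negatively for two families of statements of the kind studied in~\cite{OU}. In both, the premise excludes finitely many subgraphs and the conclusion asserts that a coloring exists.

First, we fix the conclusion to be $r$-colorability, for any $r\ge3$, and let the excluded subgraphs vary. The search of~\cite{OV,OU} tests each such statement in time $2^{O(r^k)}$. We prove that this is optimal, including the base $r$. For every $0<\varepsilon<1$ and every deterministic algorithm that never wrongly confirms a statement, there is a true statement that the algorithm fails to confirm in $2^{(r-\varepsilon)^k}$ steps, at every sufficiently large treewidth $k$ (Theorem~\ref{thm:main1}).

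Second, we fix the premise to be ``triangle-free and of maximum degree at most $\Delta$'', for any $\Delta\ge3$. The case $\Delta=3$ is the premise of the pathwidth-$5$ computation in~\cite{OU}. The conclusion is the existence of a homomorphism to a given $n$-vertex graph $H$. With $k$ in unary, testing such statements is 2-EXPTIME-complete for treewidth and EXPSPACE-complete for pathwidth. For treewidth, the worst-case time is $2^{n^{\Theta(k)}}$, and a smallest counterexample can have $2^{2^{n^{\Theta(k)}}}$ vertices (Theorem~\ref{thm:main2}).

The hard statements are constructed for the purpose, and in the running-time bounds they depend on the algorithm. This dependence is necessary. For one fixed statement the answer changes at most once as $k$ grows, so it can be built into an algorithm. In particular, we claim no lower bound for Reed's conjecture itself.

The closest earlier lower bounds concern a single input graph. Lokshtanov, Marx and Saurabh~\cite{LMS} showed that the base $r$ is optimal for $r$-coloring graphs of treewidth $k$, and Okrasa and Rz\k{a}\.zewski~\cite{OR} treated homomorphisms. Both results assume the Strong Exponential Time Hypothesis. For whole classes of inputs, equivalence of nondeterministic tree automata is EXPTIME-complete~\cite{Seidl}. An automaton, however, reads a labeled term, whereas our statements refer only to an unlabeled graph and do not mention $k$. On the positive side, Beaudou, Foucaud and Naserasr~\cite{BFN} decide in polynomial time whether a graph $H$ receives a homomorphism from every graph of treewidth at most $2$ whose odd girth is at least that of $H$. We know of no earlier lower bound for either of our two families.

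Our proofs use several known ideas. Letting a nondeterministic object point out an error in a purported computation goes back to Meyer and Stockmeyer~\cite{MS}. Computations were encoded by locally checkable labelings by Naor and Stockmeyer~\cite{NS}, and our parity constraints are those of Tseitin~\cite{Tseitin}. Lemma~\ref{lem:clause} is a variant of a theorem of M\"uller~\cite{Muller}. Lemma~\ref{lem:target} is the construction of H\"aggkvist and Hell~\cite{HH}, as extended by Dantchev and Madelaine~\cite{DM}. The final self-referential argument is in the style of Blum~\cite{Blum}. The main work is to simulate space $S$ in width about $\log_r S$, while ensuring that no unintended graph, of any width, is a counterexample.

\section{Preliminaries}

\head{Graphs.}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. Graphs are finite and simple. We write $G\to H$ if there is a homomorphism from $G$ to $H$. An \emph{embedding} is an injective homomorphism, and the subgraph formed by its image is a \emph{copy}. A graph is \emph{$\F$-free} if it contains no copy of a member of $\F$. The \emph{ball} of radius $j$ about a vertex is the subgraph induced by the vertices at distance at most $j$ from it.

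\head{Statements and provers.}
For a finite set $\F$ of graphs and a graph $H$, the \emph{statement} $[\F,H]$ asserts that $G\to H$ for every $\F$-free graph $G$. A \emph{counterexample} is an $\F$-free graph $G$ with $G\not\to H$. The statement \emph{holds at treewidth $k$} if it has no counterexample of treewidth at most $k$. With $\Reed=\{K_3,K_{1,\Delta+1}\}$, Reed's conjecture for triangle-free graphs consists of the statements $[\Reed,K_{\lceil(\Delta+3)/2\rceil}]$.

A \emph{treewidth prover} for a family of statements is a deterministic Turing machine that receives a statement $\Phi$ of the family and an integer $k$ in unary. It may \emph{confirm} $(\Phi,k)$ only if $\Phi$ holds at treewidth $k$. We require nothing else, not even termination. \emph{Pathwidth provers} are defined in the same way.

\head{Machines.}
A \emph{machine} $M$ is an alternating Turing machine with a single one-way infinite tape, started on the blank tape. We write $|M|\ge2$ for the length of its description. An \emph{accepting tree} is a finite computation tree that follows one move at each existential configuration and all moves at each universal one, and whose leaves accept. It has \emph{space $S$} if the head stays in the cells $0,\dots,S-1$. We use the theorem of Chandra, Kozen and Stockmeyer~\cite{CKS} in the following form. For every deterministic algorithm there is an alternating one that accepts the same inputs, and that accepts $y$ in space $O(|y|+\log t)$ whenever the former accepts $y$ in $t$ steps.

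A machine is \emph{normal} if its tape alphabet is $\{0,1\}$, with blank $0$, and each state $z$ and symbol $b$ have two moves $\delta(z,b,i)=(z',b',\nu)$, where $i\in\{0,1\}$ and $\nu\in\{-1,1\}$. A set $I\subseteq\{0,1\}$ \emph{fits} $z$ if $z$ is accepting and $I=\emptyset$, or $z$ is existential and $|I|=1$, or $z$ is universal and $|I|=2$. No set fits a rejecting state. An accepting tree is then a finite nonempty prefix-closed set $T\subseteq\{0,1\}^*$ in which $I_u=\{i:ui\in T\}$ fits the state reached by the moves $u$, for all $u\in T$.

Encoding symbols in binary turns any machine $M$ into a normal machine $M'$ in polynomial time. An accepting tree of $M$ with space $S$ gives one of $M'$ with space $|M|^2S$. An accepting tree of $M'$ gives one of $M$ with no more nodes. If $M$ has no universal states, neither does $M'$.

\head{Upper bounds.}
For comparison, we record what the search of~\cite{OV,OU} gives for our statements.

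\begin{proposition}\label{prop:upper}
For each $\F$ there is a polynomial $p$ with the following property. Let $n=|V(H)|$ and $N=2^{n^{k+1}+p(k)}$. The search decides whether $[\F,H]$ holds at treewidth $k$ in time $N^{O(1)}$, and if it fails, some counterexample has at most $2^N$ vertices. At pathwidth $k$, the question is decidable in space $(\log N)^{O(1)}$, and $2^N$ can be replaced by $N$.
\end{proposition}
\begin{proof}
Use the standard DP-cores for the two properties. A local witness for $G\to H$ is a map from the current bag to $V(H)$. A local witness for containing $F\in\F$ is the subgraph of $F$ found so far, with a partial injection from its vertices to the bag. There are polynomially many witnesses of the second kind. A state consists of a bag and one set of witnesses of each kind, so there are at most $N$ states. The search computes the reachable ones in time $N^{O(1)}$. A smallest decomposition reaching a given state repeats no state on a path from the root to a leaf, which gives the size bounds. For pathwidth one can guess the states one after another and apply Savitch's theorem.
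\end{proof}

\section{Frames and Local Tests}\label{sec:frames}

Both reductions pass through the same intermediate problem. It asks whether a system of local constraints is solvable on every finite labeled structure of a certain kind.

\subsection{Frames}

Let $\Lambda=\{0,1\}\times\{*,0,1\}\times2^{\{0,1\}}\times\{0,1\}$, a set of $48$ labels.

\begin{definition}[Frame]
A \emph{frame} is a finite set $X$ with three permutations $s,f_0,f_1$ and a labeling $\lambda=(\tau,\pi,I,b):X\to\Lambda$. An element $x$ is \emph{top} if $\tau(x)=1$, and is a \emph{root} if moreover $\pi(x)=*$. Its \emph{parent} is $x^-=f_i^{-1}x$ if $\pi(x)=i\in\{0,1\}$, and $x^-=x$ otherwise.
\end{definition}

Let $W$ be the set of the $37$ reduced words of length at most $2$ in $s,f_0,f_1$ and their inverses, and let $\one$ be the empty word. We write $Wx=\{wx:w\in W\}$. Every partial injection of a finite set extends to a permutation, so a finite labeled set with three partial injections can be \emph{completed} to a frame.

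\begin{definition}[Test]
A \emph{test} is a triple $(C,q,\PP)$, where $C$ is a finite set, $q\ge2$, and $\PP\subseteq(\Lambda\times C)^W\times\{0,\dots,q-1\}^2$. A \emph{solution} on a frame $X$ gives each $x\in X$ a \emph{control} $c(x)\in C$ and a \emph{digit} $d(x)\in\{0,\dots,q-1\}$ so that, for every $x$, the \emph{view}
\[
\bigl((\lambda(wx),c(wx))_{w\in W},\ d(x),\ d(x^-)\bigr)
\]
belongs to $\PP$.
\end{definition}

Digits will carry almost all the information. A view contains only two of them, and this is what will give the exact base $r$.

Let $T$ be an accepting tree of a normal machine, and let $h\ge1$. For $u\in T$, let $u^{(i)}$ be $u$ with all trailing letters $i$ removed. Put $g_i(u)=ui$ if $ui\in T$, and $g_i(u)=u^{(i)}$ otherwise. Then $g_i$ cyclically permutes each maximal path $v,vi,vii,\dots$ of $T$. The frame $X(T,h)$ has ground set $T\times\Z_h$, and
\[
s(u,j)=(u,j+1),\qquad f_i(u,j)=(g_i(u),j).
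\]
The element $(u,j)$ is top exactly when $j=0$. In its label, $\pi$ is the last letter of $u$ (or $*$ if $u$ is empty), $I=I_u$, and $b$ is the symbol scanned at $u$. We call $\{u\}\times\Z_h$ the \emph{column} of $u$.

\begin{lemma}\label{lem:bags}
There are sets $Z_u\subseteq T$ of size at most $68$, for $u\in T$, such that $\{u:v\in Z_u\}$ induces a subtree of $T$ for every $v$, and $Wx\subseteq Z_u\times\Z_h$ for every $x$ in the column of $u$.
\end{lemma}
\begin{proof}
Let $T^+$ be the graph on $T$ in which $u$ is joined to $g_0(u)$ and $g_1(u)$, ignoring loops. It has maximum degree at most $4$. The bags consisting of $u$, $u^{(0)}$, $u^{(1)}$ and the parent of $u$ form a tree decomposition of $T^+$ indexed by $T$. Let $Z_u$ consist of the nodes within distance $2$ of this bag in $T^+$. Then $|Z_u|\le4\cdot17$. The subtree property holds because the bags meeting a connected subgraph form a subtree.
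\end{proof}

\subsection{A Test for Accepting Trees}

Fix a normal machine with state set $Q$, and an integer $q\ge2$. Intuitively, a frame is a purported accepting tree, and a solution is an objection to it. An objection follows either the head position or the content of one tape cell, so it needs only one counter of $h$ digits.

A \emph{record} of length $h$ is a triple $(z,m,p)$ with $z\in Q$, $m\in\{0,1,\bot\}$ and $0\le p<q^h$. Consider a configuration with state $z$ and head position $y<q^h$. Its records are $(z,\bot,y)$ and, for each cell $a<q^h$ with content $m$, the triple $(z,m,(y-a)\bmod q^h)$. The records of the initial configuration are called \emph{initial}.

If $\delta(z,b,i)=(z',b',\nu)$, the \emph{$(b,i)$-successor} of $(z,m,p)$ is $(z',m',(p+\nu)\bmod q^h)$. Here $m'=b'$ if $m\ne\bot$ and $p=0$, and $m'=m$ otherwise. A record $(z,m,p)$ is \emph{faulty for $(I,b)$} if one of the following holds:
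\begin{itemize}
\item $I$ does not fit $z$;
\item $m\neq\bot$, $p=0$ and $m\ne b$;
\item $m=\bot$, and for some $i\in I$ the move $\delta(z,b,i)$ has $p+\nu\notin\{0,\dots,q^h-1\}$.
\end{itemize}
The next observation is immediate from these definitions.

\begin{observation}\label{obs:records}
Consider a configuration whose head lies in $\{0,\dots,q^h-1\}$. None of its records is faulty for $(I,b)$ if and only if $I$ fits its state, $b$ is the scanned symbol, and all moves $i\in I$ keep the head in this range. In that case, for $i\in I$, the $(b,i)$-successors of its records are exactly the records of the configuration reached by move $i$.
\end{observation}

A \emph{report} consists of values $\pi,I,b$ as in a label, a bit $e$, a record $\rho$ and, if $\pi\ne*$, a bit $b^-$ and a record $\rho^-$ of the same length. It is \emph{correct} if three conditions hold: $\rho$ is initial when $\pi=*$; $\rho$ is the $(b^-,\pi)$-successor of $\rho^-$ when $\pi\neq*$; and $\rho$ is faulty for $(I,b)$ when $e=1$.

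We write a report as a word of $h$ letters. The $j$-th letter holds the $j$-th base-$q$ digit of each counter, least significant first, and a copy of all the other data. There is a deterministic finite automaton $\mathcal A$ with $O(|Q|^2)$ states that accepts exactly the words of correct reports, of all lengths. It stores the non-digit data of the first letter and checks that they are repeated. It also keeps a carry, and remembers whether the digits of each counter have so far been all $0$ or all $q-1$. Its state set does not depend on $q$.

We now define the test. A control consists of four bits $\mu,y_s,y_{f_0},y_{f_1}$, together with either the symbol ``idle'' or a tuple $(z,m,e,\omega)$, where $\omega$ is a state of $\mathcal A$. Elements that are not idle are \emph{active}. An element $x$ is an \emph{alarm} if one of the following holds.
\begin{itemize}
\item[(A1)] $\mu(sf_ix)\ne\mu(f_isx)$ for some $i$.
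\item[(A2)] The values $(\pi,I,b)$ differ at $x$ and $sx$; or, for some $i$, we have $\tau(f_ix)\ne\tau(x)$, or exactly one of the conditions $i\in I(x)$ and $\pi(f_ix)=i$ holds.
\item[(A3)] $x$ is top and active, and $e(x)=1$.
\end{itemize}
The test imposes the following rules at each $x$.
\begin{itemize}
\item[(R1)] If $x$ is active, so is $x^-$. The \emph{letter} of $x$ then consists of the values $\pi,I,b,e,z,m,d$ at $x$ and, if $\pi(x)\ne*$, the values $b,z,m,d$ at $x^-$.
\item[(R2)] Suppose $x$ is active, and let $\omega'$ be the state reached from $\omega(x)$ on the letter of $x$. If $x$ is top, $\omega(x)$ is the start state. If $sx$ is top, $\omega'$ is accepting. If $sx$ is not top, it is active and $\omega(sx)=\omega'$.
\item[(R3)] Unless $x$ is an alarm, $\sum_{\sigma\in\{s,f_0,f_1\}}\bigl(y_\sigma(x)+y_\sigma(\sigma^{-1}x)\bigr)$ is odd exactly when $x$ is a root.
\end{itemize}
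These rules depend only on the view at $x$. Thus they define a test, computable in time polynomial in $|Q|$ and $q$. Its control set $C$ has size $O(|Q|^3)$ and does not depend on $q$.

\begin{theorem}[Correctness of the test]\label{thm:test}
\leavevmode
\begin{enumerate}
\item If $T$ is an accepting tree with space $q^h$, the test has no solution on $X(T,h)$.
\item If the test has no solution on a frame $X$, there is an accepting tree with at most $|X|$ nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), suppose there is a solution. Adding the sums in (R3) over all elements counts every bit twice. As there is exactly one root, there must be an alarm. By the construction of $X(T,h)$, neither (A1) nor (A2) occurs. So the top of the column of some $u$ is active and has $e=1$. By (R1) and (R2), the columns of all prefixes of $u$ are active and spell correct reports. By Observation~\ref{obs:records} and induction from the root, each of these columns carries a record of its configuration. The record at $u$ is therefore not faulty, which contradicts $e=1$.

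For (2), solutions on different orbits can be combined, so we may assume that $s,f_0,f_1$ together act transitively on $X$. There is a root, since otherwise we could make all elements idle and all bits zero.

We claim that no assignment satisfying (R1) and (R2) has an alarm. Suppose $x^*$ is one. For each root choose a walk to $x^*$ along pairs $(x,\sigma x)$, traversed in either direction. Let $y_\sigma(x)$ be the parity of the total number of traversals of $(x,\sigma x)$. Then (R3) holds at every $x\ne x^*$. Changing these bits affects neither the alarms nor the other rules, so we have a solution. This proves the claim.

Apply the claim with all elements idle and $\mu$ arbitrary. It follows that $s$ commutes with $f_0$ and $f_1$, and that (A2) holds nowhere. Define a set $T\subseteq\{0,1\}^*$ and elements $x_u$ as follows. The empty word belongs to $T$, and its element is a chosen root $x^0$. If $u\in T$ and $i\in I(x_u)$, put $ui$ in $T$ and let $x_{ui}=f_ix_u$. Every $x_u$ is top, and $\pi(x_{ui})=i$. Hence $u$ can be recovered from $x_u$ by following parents until a root is reached. So the $x_u$ are distinct, and $|T|\le|X|$.

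Let $h\ge1$ be least such that $s^hx^0$ is top. Each $f_i$ commutes with $s$ and preserves tops, so $h$ has the same property for every $x_u$. Thus the columns $\{s^jx_u:0\le j<h\}$ are disjoint and have size $h$. The values $(\pi,I,b)$ are constant on each column, and the parent of $s^jx_{ui}$ is $s^jx_u$.

Place any initial record at the root of $T$ and propagate it: let $\rho_{ui}$ be the $(b(x_u),i)$-successor of $\rho_u$. Suppose some $\rho_u$ is faulty for $(I(x_u),b(x_u))$. For each prefix $v$ of $u$, write $\rho_v$ on the column of $v$, with $e=1$ exactly when $v=u$, and fill in the run of $\mathcal A$. Make all other elements idle. This satisfies (R1) and (R2), and $x_u$ is an alarm, contrary to the claim. So no propagated record is faulty, whichever initial record is used. By Observation~\ref{obs:records} and induction from the root, $T$ is an accepting tree.
\end{proof}

\section{Simulating Machines by $r$-Colorability Statements}\label{sec:color}

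Fix $r\ge3$. In this section all colorings use the colors $[r]$. We encode frames as graphs, and then exclude every small connected graph that occurs in no encoding.

\subsection{Clause Gadgets}

The \emph{pattern} of a colored tuple is the partition of its positions into color classes. We use a theorem of Greenwell and Lov\'asz~\cite{GL}. Let $K_r^a$ be the graph on $[r]^a$ in which two vertices are adjacent if they differ in every coordinate. Then every proper $r$-coloring of $K_r^a$ is a coordinate projection followed by a permutation of the colors.

\begin{lemma}\label{lem:clause}
Given a pattern $P$ on $t\ge3$ positions, one can compute a graph $\Gamma_P$ with a tuple of $t$ distinct \emph{terminals} such that the following hold.
\begin{enumerate}
\item A coloring of the terminals extends to a proper coloring of $\Gamma_P$ if and only if its pattern is not $P$. After any edge is deleted, every coloring of the terminals extends.
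\item The terminals are pairwise nonadjacent, and none is isolated. The other vertices, called \emph{inner}, induce a connected graph and have degree at least $r$ in $\Gamma_P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi_1,\dots,\chi_a$ be all the colorings of $[t]$ whose pattern is not $P$. Take $(\chi_1(j),\dots,\chi_a(j))$ as the $j$-th terminal in $K_r^a$. Any two positions are separated by at least two patterns and merged by at least two patterns. So the terminals are distinct and nonadjacent. By the theorem above, exactly the colorings $\chi_i$ extend.

Let $\Gamma_P$ be a minimal subgraph that contains the terminals and to which colorings of pattern $P$ do not extend. This gives (1). Such a coloring already fails on one component of the inner vertices, and an inner vertex of degree less than $r$ could be colored last. Minimality therefore gives the claims on inner vertices. Finally, recoloring an isolated terminal could change the pattern without making the coloring extendable, contrary to (1).
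\end{proof}

Let $(C,q,\PP)$ be a test, and let $\ell_0,\ell>r$ be integers with $|C|\le r^{\ell_0-r}$ and $q\le r^{\ell-r}$. A tuple of length $\ell$ has at least $r^\ell/r!\ge r^{\ell-r}$ patterns. So we can fix surjections that \emph{decode} patterns of length $\ell_0$ as controls and patterns of length $\ell$ as digits.

Give each element of a frame $X$ its own \emph{control block} and \emph{digit block}, which are tuples of $\ell_0$ and $\ell$ vertices. The \emph{shape} of $x$ consists of the labels $\lambda(wx)$ for $w\in W$ and the set of pairs $(w,w')\in W^2$ with $wx=w'x$. The \emph{scope} of $x$ lists the control blocks of the elements of $Wx$ and the digit blocks of $x$ and $x^-$, without repetition, in an order determined by the shape. A shape and a pattern on the scope determine a decoded view. We call such a pair a \emph{clause} if this view is not in $\PP$. There are finitely many clauses.

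For each $x$ and each clause with the shape of $x$ and pattern $P$, attach a fresh copy of $\Gamma_P$ whose terminals are the scope of $x$. Call the resulting graph $G_0(X)$. It is $r$-colorable if and only if the test has a solution on $X$. Each block lies in at most $37$ scopes, so we can compute a bound $D\ge1$ on the maximum degree of all the graphs $G_0(X)$.

Next we make every edge recognizable. The \emph{fan of type $j$} with \emph{tail} $u$ and \emph{head} $v$ consists of a path $u=u_0,u_1,\dots,u_{2j}$, the edge $u_{2j}v$, and a clique of $r-2$ \emph{apexes} adjacent to all of $u_0,\dots,u_{2j}$. A coloring of $u$ and $v$ extends to the fan exactly when their colors differ. Identifying $u$ with $v$ gives the join of $K_{r-2}$ and an odd cycle, which is $(r+1)$-critical. Hence every coloring of $u$ and $v$ extends once any edge of the fan is deleted.

Assign a different integer $j>rD$ to each pair formed by a clause and an edge of its graph $\Gamma_P$. Choose an inner end of that edge as its tail. Let $G(X)$ be obtained from $G_0(X)$ by replacing each edge with a fan of the assigned type. The fans replacing one copy of $\Gamma_P$ form a \emph{gadget}. Gadgets are connected and satisfy Lemma~\ref{lem:clause}(1), and $G(X)$ is $r$-colorable exactly when $G_0(X)$ is. The degrees in $G(X)$ are as follows.
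\begin{itemize}
\item An apex of a fan of type $j$ has degree $2j+r-2>rD$. All other vertices have degree at most $rD$.
\item In a fan, $u_1,\dots,u_{2j}$ have degree $r$. The tail has degree greater than $r$, because it has $r-1$ neighbors in this fan and lies in at least two other fans.
\end{itemize}

\subsection{The Excluded Subgraphs}

Let $g\ge2$ bound the order of every gadget, and let $D^*\ge1$ bound the maximum degree of every $G(X)$. Put $N=(D^*+1)^{4g}$. Let $\F$ be the set of connected graphs with at most $N$ vertices that embed in no graph $G(X)$. It contains the star $K_{1,D^*+1}$, and every $G(X)$ is $\F$-free.

The set $\F$ is computable. Indeed, a subgraph of $G(X)$ with at most $N$ vertices lies in the blocks and gadgets of at most $N$ elements $x$. Restrict $X$ to the union of their sets $Wx$ and complete it. This does not change their shapes. So it suffices to examine frames with at most $37N$ elements.

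An $\F$-free graph is only known to resemble an encoding locally, and parts of it may be missing. The next lemma shows that this is enough.

\begin{lemma}\label{lem:decode}
If some $\F$-free graph is not $r$-colorable, then there is a frame on which the test has no solution.
\end{lemma}
\begin{proof}
Let $G$ be such a graph with as few vertices as possible. Its maximum degree is at most $D^*$. So for every vertex $v$, the ball of radius $4g$ about $v$ has an embedding $\theta_v$ into some $G(X_v)$. An \emph{occurrence} of a clause is a copy of its gadget in $G$, with the tuple of terminals specified, in which each non-terminal vertex has the same degree as in $G$.

\emph{Step 1: if an edge has an end within distance $2g$ of $v$, then the gadget $\Gamma$ of $G(X_v)$ containing its image is the $\theta_v$-image of an occurrence.}
Some end of the edge is mapped to a non-terminal vertex of $\Gamma$. Let $U$ be its component in the subgraph induced by all vertices mapped to non-terminal vertices of $\Gamma$. As $|U|\le g$, every edge meeting $U$ lies in the ball and is mapped into $\Gamma$. The neighbors of $U$ outside $U$ are mapped to terminals.

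Suppose some edge $e$ of $\Gamma$ is not the image of an edge meeting $U$. By minimality, $G-U$ has a proper coloring. Transfer the colors of the neighbors of $U$ to their images, color the other terminals arbitrarily, and extend to $\Gamma-e$. Pulling the colors back to $U$ gives a proper coloring of $G$, a contradiction. So all of $\Gamma$ is in the image. The preimages of its non-terminal vertices are at distance less than $4g$ from $v$, so they have no further edges in $G$. In particular, every edge of $G$ lies in an occurrence.

\emph{Step 2: $\theta_v$ maps every occurrence containing $v$ onto a gadget of $G(X_v)$ of the same clause, preserving the order of the terminals.}
In any occurrence, the fan containing an apex $a$ can be read from $G$ and $a$ alone. The degree of $a$ gives the type. The neighbors of $a$ of degree at most $rD$ induce the path, and the tail is the one of degree greater than $r$. The head is the only neighbor of the other end of the path that is neither equal nor adjacent to $a$.

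Now let $a$ be an apex of an occurrence containing $v$. Its degree exceeds $rD$, so $\theta_v(a)$ is an apex. By Step~1, the gadget containing $\theta_v(a)$ is the image of an occurrence. By the preceding paragraph, $\theta_v$ maps the fan of $a$ onto a fan of the same type, tail to tail and head to head. The type identifies a clause and an edge of its graph, so it tells which ends of the fan are inner. An inner vertex lies in only one gadget, and the inner vertices of $\Gamma_P$ induce a connected graph. Hence all fans of the occurrence are mapped to the corresponding fans of a single gadget. Every terminal lies in a fan, so the terminals correspond too.

\emph{Step 3: constructing the frame.}
The clause of an occurrence divides its terminals into blocks. It names a labeled control block $B_w$ for each $w\in W$, and it attaches digit blocks to $B_\one$ and to the parent of $B_\one$. Let $X$ be the set of all control blocks named by occurrences. For each occurrence and each $\sigma\in\{s,f_0,f_1\}$, declare $\sigma B_w=B_{\sigma w}$ whenever $w$ and the reduced form of $\sigma w$ lie in $W$.

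Suppose two occurrences share a vertex $v$. By Step~2, the injection $\theta_v$ turns all their declarations into true facts about the single frame $X_v$. This has three consequences.
\begin{itemize}
\item Two named blocks are disjoint, or are the same tuple and of the same kind.
\item No control block receives two labels, two $\sigma$-images, two $\sigma$-preimages or two digit blocks. No digit block is attached to two control blocks.
\item A non-terminal vertex of an occurrence lies in no other occurrence.
\end{itemize}
We can therefore complete $X$ to a frame. Suppose the test had a solution on it. Color each block so that it decodes to its value in this solution. The terminals of each occurrence then decode to the view at $B_\one$, which lies in $\PP$. So their pattern is not the one forbidden by the clause, and the coloring extends to the occurrence. Together these extensions properly color $G$, a contradiction.
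\end{proof}

\subsection{The Width of the Encoding}

\begin{theorem}[Simulation by $r$-colorability]\label{thm:sim1}
Fix $r\ge3$ and a rational $\alpha>1/\log r$. Given a machine $M$, one can compute an integer $\beta\ge1$ and a finite set $\F$ of connected graphs, containing a star, such that the following hold.
\begin{enumerate}
\item If $M$ has an accepting tree with space $S$, then $[\F,K_r]$ has a counterexample of treewidth at most $\alpha\log S+\beta$.
\item If $M$ has no accepting tree, then $[\F,K_r]$ is true.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the test of Theorem~\ref{thm:test} for the normal form of $M$. Its control set does not depend on $q$, so we can choose $\ell_0$ first. Then choose $\ell>r$ with
\[
\ell+136\ell_0\le\alpha(\ell-r)\log r,
\]
put $q=r^{\ell-r}$, and construct $\F$ as above. Part (2) follows from Lemma~\ref{lem:decode} and Theorem~\ref{thm:test}(2).

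For (1), let $h=\lceil\log(|M|^2S)/\log q\rceil$, and let $T$ be an accepting tree of the normal machine with space $q^h$. By Theorem~\ref{thm:test}(1), $G(X(T,h))$ is a counterexample. We give a tree decomposition of it, using Lemma~\ref{lem:bags}.

At the node $u$ of $T$, place the control blocks of $Z_u\times\Z_h$ and the digit blocks of the column of $u$. Subdivide the edge from $u$ to a child $v$ by nodes $0,\dots,h-1$, in this order. At the node $j$, place the control blocks of $(Z_u\cup Z_v)\times\Z_h$ and the digit blocks of
\[
(v,0),\dots,(v,j),\ (u,j),\dots,(u,h-1).
\]
The nodes containing any given block form a subtree. The scope of $(v,j)$ lies in the bag just described, and the scopes of the root column lie in the root bag. So each gadget can be added as a leaf bag. The width is at most
\[
h(\ell+136\ell_0)+\ell+g\le\alpha\log S+\bigl(2\alpha\log|M|+2\ell+136\ell_0+g\bigr).\qedhere
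\]
\end{proof}

\section{Simulating Machines under Reed's Premise}\label{sec:reed}

Fix $\Delta\ge3$. Constants in this section may depend on $\Delta$. The premise $\Reed$ now tells us nothing about frames, and a homomorphism may collapse an encoding. We first construct graphs that cannot be collapsed inside an $\Reed$-free graph and cannot overlap in unintended ways.

\subsection{Links and Hubs}

Let $A$ be the Andr\'asfai graph on $\Z_{3\Delta-1}$, in which two vertices are adjacent if their difference lies in $\{\Delta,\dots,2\Delta-1\}$. It is $\Delta$-regular and triangle-free. The edges $e=\{0,\Delta+1\}$ and $e'=\{\Delta-1,2\Delta\}$ are disjoint, and no edge joins them. Put $A^\circ=A-e-e'$.

\begin{definition}[Links and hubs]
The \emph{link} is the graph $L=A-e$, and its \emph{terminals} are the ends of $e$. The \emph{hub} $B$ is obtained from $A^\circ$ by adding a vertex $t$ adjacent to both ends of $e$. Its \emph{ports} are $t$ and the two ends $p,p'$ of $e'$.
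\end{definition}

Both graphs are triangle-free. The terminals of $L$ have degree $\Delta-1$. The ports of $B$ have degrees $2,\Delta-1,\Delta-1$ and are pairwise at distance at least $3$. All other vertices have degree $\Delta$.

\begin{lemma}\label{lem:injective}
Every homomorphism $\psi$ from $L$ or $B$ to an $\Reed$-free graph is injective.
\end{lemma}
\begin{proof}
We first show that any two distinct nonadjacent vertices $u,v$ of $A^\circ$ are joined in $A^\circ$ by a walk of length $3$. All edges of difference $\pm\Delta$ lie in $A^\circ$. The translates of any edge of $A$ by $0,\Delta,2\Delta$ are distinct, because none of $\Delta,2\Delta,4\Delta$ vanishes modulo $3\Delta-1$. So at least one of the three lies in $A^\circ$.

If $uv\in\{e,e'\}$, one of the two walks $u,\,u\pm\Delta,\,v\pm\Delta,\,v$ therefore lies in $A^\circ$. Otherwise we may assume $v-u=j\in[\Delta-1]$. Walk from $u$ to $v$ with steps $\Delta$, $\Delta$ and $\Delta+j-1$. The last step can be taken first, second or third, which gives three translates of one edge, so one of these walks lies in $A^\circ$. If $\psi(u)=\psi(v)$, the image of the walk would be a triangle. Thus $\psi$ is injective on $V(A)$.

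It remains to exclude $\psi(t)=\psi(x)$ for $x\in V(A)$. Here $x\notin e$, as there are no loops. If $x\notin e'$, then $x$ has $\Delta$ neighbors in $A^\circ$, and at most one is an end of $e$. If $x\in e'$, it has $\Delta-1$ neighbors, and none is an end of $e$. In both cases $\psi(x)$ would have more than $\Delta$ neighbors.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $G$ be a connected $\Reed$-free graph with at least $3\Delta$ vertices.
\begin{enumerate}
\item Every copy of $L$ in $G$ is induced, and distinct copies are vertex-disjoint.
\item If each port of a copy of $B$ is adjacent to a terminal of some copy of $L$, then this copy of $B$ is disjoint from every copy of $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ be a copy of $L$. Only its terminals can have further edges, at most one each. If they were adjacent, $V(R)$ would span a component with $3\Delta-1$ vertices. So $R$ is induced, and at most two edges leave it, from different terminals.

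Let $Q\ne R$ be a copy of $L$ or $B$ that meets $R$. Then $U=V(Q)\cap V(R)$ and $O=V(Q)\setminus V(R)$ are nonempty. At most two edges of $Q$ join $U$ to $O$, and they have different ends in $U$. We claim that $O$ is a single vertex.

Identify $Q$ with $L$ or $B$. At most three edges of $A$ cross the induced partition of $V(A)$. For $L$ the only additional edge is $e$. For $B$ it is $e'$, since $e$ crosses only if an edge at $t$ does. On the other hand, by Mantel's theorem, a set of $j$ vertices of $A$ is left by at least $\Delta j-j^2/2$ edges. This concave function is at least $4$ at $j=2$ and at $j=(3\Delta-1)/2$. So $U$ or $O$ contains at most one vertex of $A$.

Suppose $U$ does. Since $Q$ has minimum degree at least $2$, each vertex of $U$ has a neighbor in $U$. Thus $U=\{t,x\}$ with $x\in e$, and $x$ has $\Delta-1\ge2$ neighbors in $O$, which is impossible. So $O$ contains at most one vertex of $A$. A set $\{t,x\}$ is left by at least three edges of $B$. Hence $O=\{o\}$, as claimed. The vertex $o$ has degree $2$ in $Q$, and its two neighbors there are the terminals of $R$.

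For (1), let $Q$ be a copy of $L$. Then $Q-o\subseteq R-x$ for some non-terminal vertex $x$ of $R$. Counting edges gives $|E(L)|-2\le|E(L)|-\Delta$, a contradiction.

For (2), let $Q$ be a copy of $B$ as in the statement. Then $o$ is a port. It lies in no copy of $L$: by (1) such a copy would be disjoint from $R$, and $o$ would have degree at least $\Delta+1$. Let $x$ be another port, and let $y$ be a neighbor of $x$ that is a terminal of a copy of $L$. All neighbors of $x$ lie in $V(R)\cup\{o\}$. By (1), $y$ is a terminal of $R$, and so it is adjacent to $o$ in $Q$. Hence $y$ is not a port, and it has degree $\Delta$ in $Q$. The edge $xy$ therefore belongs to $Q$, and the ports $x$ and $o$ are at distance at most $2$ in $Q$, a contradiction.
\end{proof}

\subsection{Cells}

A \emph{chain of length $j$} is a row of $j$ disjoint links in which the second terminal of each is joined by an edge to the first terminal of the next. To attach an end of a chain to a port, we join its unused terminal to that port. Identify $\Lambda$ with $[48]$.

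\begin{definition}[Cell]
For $a\in\Lambda$, the \emph{cell} $Y_a$ consists of six hubs $B_1,\dots,B_6$ and the following chains.
\begin{enumerate}
\item For each of the pairs $B_1B_2$, $B_3B_4$, $B_5B_6$, the two ports $t$ are joined by $\Delta-2$ chains, of lengths $1,\dots,\Delta-2$.
\item For each of the pairs $B_2B_3$, $B_4B_5$, $B_6B_1$, the two ports $p$ are joined by a chain of length $\Delta-2+a$.
\item One end of a chain of length $\Delta+47$ is attached to the port $p'$ of $B_i$. The unused terminal at its other end is the \emph{socket} $o_i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cell}
Let $G$ be $\Reed$-free, and let $\psi:Y_a\to G$ and $\psi':Y_{a'}\to G$ be homomorphisms.
\begin{enumerate}
\item If $\psi(o_i)=\psi'(o_i)$ for some $i$, then $a=a'$ and $\psi(o_j)=\psi'(o_j)$ for all $j$.
\item At most one neighbor of $\psi(o_i)$ is the image of a socket under a homomorphism from a cell.
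\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:injective}, links and hubs are mapped onto copies of $L$ and $B$. In particular, Lemma~\ref{lem:overlap} applies to the component containing the image of $\psi$. It shows that images of hubs avoid all copies of $L$. It also shows that a terminal of a copy of $L$ is adjacent to at most one other such terminal, which proves (2).

Consider an edge entering a copy of $L$ at a terminal. We \emph{trace} it by moving to the other terminal, leaving the copy by the unique edge available there, if any, and repeating for as long as we enter a copy of $L$. The \emph{depth} of the edge is the number of copies traversed. The trace depends only on $G$, and it follows the image of any chain, in either direction.

Let $Q=\psi(B_i)$. The $\Delta$ edges leaving $B_i$ are mapped to edges leaving $Q$, of depths
\[
1,\ \dots,\ \Delta-2,\quad\Delta-2+a,\quad\text{and at least }\Delta+47.
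\]
These edges are therefore distinct. The degrees within $Q$ fall short of $\Delta$ by $\Delta$ in total, so there are no other edges at $V(Q)$ outside $Q$. Hence $Q$ is a component of the graph obtained by deleting all copies of $L$. The same applies to $\psi'(B_i)$. So if these two images meet, they are equal.

Now suppose $\psi(o_i)=\psi'(o_i)$. Tracing back through $\Delta+47$ links shows that $\psi(B_i)$ and $\psi'(B_i)$ meet, and so are equal. The second largest depth at this hub gives $a=a'$. The traces of depths $1$ and $\Delta-2+a$ end in the images of the two neighboring hubs. Going around the cell, we get $\psi(B_j)=\psi'(B_j)$ for all $j$. The deepest trace from each of these then gives $\psi(o_j)=\psi'(o_j)$.
\end{proof}

Write $(\sigma_1,\sigma_2,\sigma_3)=(s,f_0,f_1)$. For a frame $X$, let $G'(X)$ consist of a cell $Y_{\lambda(x)}$ for each $x\in X$, with an edge from the socket $o_{2j-1}$ of $x$ to the socket $o_{2j}$ of $\sigma_jx$ for each $j\in[3]$. Its maximum degree is $\Delta$. Every edge outside the links and hubs leaves a link at a terminal, and the other neighbors of this terminal have no neighbors outside the link. So no such edge lies in a triangle, and $G'(X)$ is $\Reed$-free.

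\subsection{The Target Graph}

Fix a test $(C,q,\PP)$, and put $C^+=C\times\{0,\dots,q-1\}$. Left multiplication gives three partial injections on $W$. For each labeling $\lambda:W\to\Lambda$, the construction of $G'$ thus yields a connected graph $J_\lambda$, with one cell for each $w\in W$. Let $v_w$ be the socket $o_1$ of that cell.

Given a map $\varphi:V(G)\to C^+$ and a homomorphism $\psi:J_\lambda\to G$, the pairs $(\lambda(w),\varphi(\psi(v_w)))$ for $w\in W$ determine a view at $\one$. We call $\varphi$ \emph{valid} if this view lies in $\PP$ for all $\lambda$ and $\psi$. Validity is preserved under restriction to subgraphs. The next lemma is essentially in~\cite{HH,DM}. We include a proof because we need the size bound.

\begin{lemma}\label{lem:target}
One can compute, in time $|C^+|^{O(1)}$, a graph $H$ such that an $\Reed$-free graph $G$ satisfies $G\to H$ if and only if it has a valid map.
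\end{lemma}
\begin{proof}
Let $R$ bound the order of all the $J_\lambda$, and put $N=\Delta^{2R+1}$. Both are constants. The vertices of $H$ are the triples $(i,F,\varphi)$, where $F$ is a graph with $i\in V(F)\subseteq[N]$ and $\varphi$ is a valid map on $F$. Two triples $(i,F,\varphi)$ and $(i',F',\varphi')$ are adjacent if the following condition and its symmetric counterpart both hold: $ii'\in E(F)$, and the ball of radius $R-1$ about $i'$ in $F'$ is a subgraph of $F$ on which $\varphi$ and $\varphi'$ agree. The time bound is clear.

Suppose $G$ is $\Reed$-free and has a valid map. Greedily give its vertices names in $[N]$ so that distinct vertices at distance at most $2R$ get different names. Send $v$ to the triple formed by its name, its renamed ball of radius $R$, and the valid map restricted to that ball. This is a homomorphism to $H$.

For the converse, consider a walk $(i_j,F_j,\varphi_j)$, $0\le j\le m$, in $H$, with $m\le R$. We claim that $i_0,\dots,i_m$ is a walk in $F_0$, and that $\varphi_0(i_j)=\varphi_j(i_j)$ for all $j$. By induction on $m$, the corresponding statement holds for $i_1,\dots,i_m$ in $F_1$. This walk lies in the ball of radius $R-1$ about $i_1$, so the claim follows from the definition of adjacency.

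Now let $v\mapsto(i_v,F_v,\varphi_v)$ be a homomorphism $G\to H$, and put $\varphi(v)=\varphi_v(i_v)$. Take $\psi:J_\lambda\to G$, and let $v=\psi(v_\one)$. Every edge of $J_\lambda$ lies on a walk of length at most $R$ from $v_\one$. By the claim, $x\mapsto i_{\psi(x)}$ is a homomorphism $J_\lambda\to F_v$, and $\varphi_v(i_{\psi(x)})=\varphi(\psi(x))$. Since $\varphi_v$ is valid, the view determined by $\psi$ and $\varphi$ lies in $\PP$.
\end{proof}

\begin{theorem}[Simulation under Reed's premise]\label{thm:sim2}
For each $\Delta\ge3$ there are an integer $\kappa$ and a polynomial-time algorithm that turns a machine $M$ into a graph $H$ with at most $|M|^\kappa$ vertices, such that the following hold.
\begin{enumerate}
\item If $M$ has an accepting tree with space $S$, then $[\Reed,H]$ has a counterexample of treewidth at most $\kappa(1+\log S/\log|M|)$. If $M$ has no universal states, the same bound holds for pathwidth.
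\item If $G$ is a counterexample to $[\Reed,H]$, then $M$ has an accepting tree with at most $|V(G)|$ nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:target} to the test of Theorem~\ref{thm:test} for the normal form of $M$, with $q=|M|$.

For (1), let $h=\lceil\log S/\log|M|\rceil+2$. Let $T$ be an accepting tree of the normal machine with space $q^h$, and put $X=X(T,h)$. For each $x\in X$, label $w\in W$ by the label of $wx$. Mapping the cell of $w$ to the cell of $wx$ is a homomorphism from the corresponding graph $J_\lambda$ to $G'(X)$. So a valid map on $G'(X)$, read at the sockets $o_1$, would be a solution on $X$. There is no solution, so $G'(X)$ is a counterexample. By Lemma~\ref{lem:bags}, the cells of $Z_u\times\Z_h$ form the bags of a tree decomposition of width $O(h)$ indexed by $T$. Without universal states, $T$ is a path.

For (2), let $X$ be the set of vertices $\psi(o_1)$, over all homomorphisms $\psi:Y_a\to G$, and give $\psi(o_1)$ the label $a$. Declare $\sigma_j\psi(o_1)=\psi'(o_1)$ whenever $\psi(o_{2j-1})$ is adjacent to $\psi'(o_{2j})$. By Lemma~\ref{lem:cell}, the labels are well defined and each $\sigma_j$ is a partial injection. Complete $X$ to a frame.

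For any homomorphism $\psi:J_\lambda\to G$, the vertex $\psi(v_w)$ lies in $X$, has label $\lambda(w)$, and equals $w\psi(v_\one)$. So a solution on $X$, extended arbitrarily to $V(G)$, would be a valid map. As $G\not\to H$, there is no solution. Theorem~\ref{thm:test}(2) completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

To obtain a single statement that is hard at all large widths, we use a machine that accepts when the prover confirms the machine's own statement too quickly.

\begin{lemma}\label{lem:diagonal}
Suppose that from each machine $M$ one can compute a statement $\Phi_M$ and positive rationals $\alpha_M,\beta_M$ with the following properties. If $M$ has an accepting tree with space $S$, then $\Phi_M$ has a counterexample of treewidth at most $\alpha_M\log S+\beta_M$. If $M$ has no accepting tree, then $\Phi_M$ is true.

Then for every treewidth prover $\Alg$ for these statements there are $M$ and $c>0$ such that $\Phi_M$ is true and, for all sufficiently large $k$, $\Alg$ does not confirm $(\Phi_M,k)$ within $2^{c\,2^{k/\alpha_M}}$ steps. If the width bound holds for pathwidth whenever $M$ has no universal states, the same is true for pathwidth provers, with space $c\,2^{k/\alpha_M}$ in place of the time bound.
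\end{lemma}
\begin{proof}
Let $\mathcal V$ be the alternating algorithm, given by~\cite{CKS}, that accepts exactly the pairs confirmed by $\Alg$. The machine $M$ first guesses a number $S$ by moving right and placing an end marker in cell $S-1$. From then on it rejects if it would pass the marker. It continues as follows.
\begin{enumerate}
\item Compute the description of $M$, and from it $\Phi_M$, $\alpha_M$ and $\beta_M$.
\item Determine $S$ by counting cells. Guess $k$, and check that $k\ge\alpha_M\lceil\log S\rceil+\beta_M$.
\item Run $\mathcal V$ on $(\Phi_M,k)$.
\end{enumerate}
Step 1 is possible by Kleene's recursion theorem. The program consisting of these three steps can obtain its own description, and then prepend the fixed routine that places the marker.

Suppose $M$ has an accepting tree, with guesses $S$ and $k$. This tree has space $S$, so $\Phi_M$ has a counterexample of treewidth at most $k$. But $\Alg$ confirms $(\Phi_M,k)$, which a prover may not do. So $M$ has no accepting tree, and $\Phi_M$ is true.

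Now let $k$ be large, and put $S=2^{\lfloor(k-\beta_M)/\alpha_M\rfloor}=\Theta(2^{k/\alpha_M})$. Suppose $\Alg$ confirms $(\Phi_M,k)$ in $t$ steps. With these guesses the check in Step~2 succeeds, and the three steps need $O(k+\log t)$ cells of working space, with a constant depending only on $M$. As $M$ does not accept, this must exceed the available space. Since $k=o(S)$, we get $\log t=\Omega(2^{k/\alpha_M})$.

For pathwidth, let $\mathcal V$ simulate $\Alg$ deterministically on one tape. Then $M$ has no universal states, and the same argument applies with the space used by $\Alg$ in place of $\log t$.
\end{proof}

\begin{theorem}[Optimality for $r$-colorability]\label{thm:main1}
Let $r\ge3$ and $0<\varepsilon<1$, and let $\Alg$ be a treewidth prover for the statements $[\F,K_r]$. There is a finite set $\F$ of connected graphs, containing a star, such that every $\F$-free graph is $r$-colorable and yet, for all sufficiently large $k$, $\Alg$ does not confirm this statement at treewidth $k$ within $2^{(r-\varepsilon)^k}$ steps.

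In contrast, for each $\F$ the dynamic programming search decides whether $[\F,K_r]$ holds at treewidth $k$ in $2^{O(r^k)}$ steps, where the constant depends on $\F$ and $r$.
\end{theorem}
\begin{proof}
Choose a rational $\alpha$ with $r-\varepsilon<2^{1/\alpha}<r$, and apply Lemma~\ref{lem:diagonal} to Theorem~\ref{thm:sim1}. For large $k$ we have $c\,2^{k/\alpha}\ge(r-\varepsilon)^k$. The upper bound is Proposition~\ref{prop:upper}.
\end{proof}

\begin{theorem}[Complexity under Reed's premise]\label{thm:main2}
For each $\Delta\ge3$ there is $\eta>0$ such that the following hold for the statements $[\Reed,H]$, where $n=|V(H)|$.
\begin{enumerate}
\item Given $H$ and $k$ in unary, deciding whether the statement holds at treewidth $k$ is 2-EXPTIME-complete. For pathwidth, the problem is EXPSPACE-complete.
\item For every treewidth prover there is a true statement that, for all sufficiently large $k$, it does not confirm within $2^{n^{\eta k}}$ steps. The same holds for pathwidth provers and space $n^{\eta k}$.
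\item For every sufficiently large $k$ there is $H$ with $2\le n\le k^{O(1)}$ such that the statement fails at treewidth $k$, but every counterexample has at least $2^{2^{n^{\eta k}}}$ vertices. The same holds for pathwidth, with $2^{n^{\eta k}}$ vertices.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\kappa$ from Theorem~\ref{thm:sim2}, and put $\eta=1/(12\kappa^2)$.

In (1), membership follows from Proposition~\ref{prop:upper}. By~\cite{CKS}, any language in 2-EXPTIME is accepted by an alternating machine in space $2^{p(|y|)}$, for some polynomial $p$. Given $y$, let $M$ write $y$ and then run this machine. Compute $H$ from $M$, and put $k=\kappa(1+p(|y|))$. If $y$ is in the language, the statement fails at treewidth $k$. Otherwise it has no counterexample at all. The same reduction, applied to a deterministic exponential-space machine, works for pathwidth. Both classes are closed under complement.

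For (2), apply Lemma~\ref{lem:diagonal} with $\alpha_M=\kappa/\lfloor\log|M|\rfloor$ and $\beta_M=\kappa$. Then $2^{k/\alpha_M}\ge|M|^{k/(2\kappa)}\ge n^{k/(2\kappa^2)}$. The statement is true, so $n\ge2$, and hence $c\,2^{k/\alpha_M}\ge n^{\eta k}$ for large $k$.

For (3), let $h=\lfloor k/(3\kappa)\rfloor$. Let $M$ write $h$ in unary, compute $h^h$, count in binary from $0$ to $2^{h^h}$, and accept. Before each increment it branches universally into two states that continue in the same way. For large $h$ we can arrange that $h\le|M|\le h^2$ and that the space is at most $h^{h+1}$. By Theorem~\ref{thm:sim2}, there is a counterexample of treewidth at most $\kappa(h+2)\le k$, and every counterexample has at least $2^{2^{h^h}}$ vertices. In particular $K_2\to H$, so $n\ge2$. Since $n\le h^{2\kappa}$ and $k\le6\kappa h$, we have $n^{\eta k}\le h^h$. For pathwidth, omit the branching.
\end{proof}

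By Proposition~\ref{prop:upper}, the bounds in (2) and (3) are tight up to the value of $\eta$. The simulations also show that one cannot know in advance at which width to stop searching.

\begin{corollary}
Fix $r\ge3$ and $\Delta\ge3$. For neither of the families $[\F,K_r]$ and $[\Reed,H]$ is there a computable function that bounds, for every false statement, the least treewidth of a counterexample.
\end{corollary}
\begin{proof}
Together with Proposition~\ref{prop:upper}, such a function would decide which statements are true. By Theorems~\ref{thm:sim1} and~\ref{thm:sim2}, it would then decide whether a given machine accepts.
\end{proof}

\section{Conclusion}

The second exponential in width-based automated theorem proving is inherent in the problem. For $r$-colorability statements with finitely many excluded subgraphs, the search of~\cite{OV,OU} already has the best possible base. Canonization and pruning can bring large savings on particular conjectures, but no sound technique can lower this base for all of them. Under the premise of Reed's conjecture, with an arbitrary target graph, the triply exponential bound on the size of counterexamples is attained as well.

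Two questions remain. Our sets $\F$ and graphs $H$ are very large, and it would be useful to know whether the search of~\cite{OU} visits doubly exponentially many states on Reed's conjecture itself. Also, our links and hubs contain short cycles. We do not know whether Theorem~\ref{thm:main2} remains true when triangle-freeness is replaced by an arbitrary fixed lower bound on the girth.

\end{document}
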